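# Equilibrium Systems as Mixtures of Acyclic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the structural equilibrium models of Teh et al. (2026), a group of variables at equilibrium has one joint assignment and one shared error, and interventions act on the group by conditioning. We ask when this assignment can be split into one equation per variable, so that every intervention becomes an ordinary replacement of equations. For finite state spaces, we show that this is possible whenever the interactions at each node have small total strength, on any graph and uniformly in its size. The equations can be taken acyclic, with the error choosing their orientation. For Ising models on trees and regular graphs, the condition has the right order even if cyclic equations with unique solutions are allowed. On a star with $d$ leaves and coupling $\beta$, there is an asymptotically sharp threshold at $\beta d=2.975\ldots$. Allowing local equations with several solutions moves the threshold to $\beta\asymp d^{-1/2}$.

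## 1. Introduction

Graphical models offer two accounts of an intervention. In a structural causal model, each variable has an equation, and intervening replaces that equation by a constant. In the chain graph models of Lauritzen and Richardson (2002), variables joined by undirected edges are at the equilibrium of a Gibbs sampler, and intervening stops some of its updates. The first account determines counterfactuals, while the second determines only distributions.

Teh et al. (2026) combine the two, and allow confounding, by giving each chain component one assignment and one error. The error is reused after an intervention, which produces counterfactual variables. However, the intervened assignment is a new function, constrained only through its law. It is natural to ask whether all of these functions can be obtained from one system of node-level equations driven by the shared error.

No fixed causal order can achieve this, since the two ends of an undirected edge affect each other. The characterisation of interventional distributions by Tian et al. (2006), which concerns a fixed directed acyclic graph (DAG) with hidden variables, therefore does not answer the question. Lauritzen and Richardson (2002) warn against reading an undirected edge as a hidden common cause or as an arrow of unknown direction. Ogburn et al. (2020) give simulation evidence that chain graphs can approximate certain DAG models. Directions that vary between units appear in simultaneous equations (Lewbel, 2007) and in mixtures of DAGs (Saeed et al., 2020; Varıcı et al., 2024). We know of no earlier result determining when such models reproduce Gibbs interventions exactly.

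We show that hidden direction and hidden confounding together reproduce every weakly interacting finite equilibrium system, under all interventions at once. We then show where this stops being possible. For the Ising model on a star, mixtures of DAGs and arbitrary uniquely solvable equations fail at the same asymptotic threshold, which we compute.

Section 2 gives the definitions, Section 3 the representation theorem, and Section 4 the thresholds. Section 5 concludes, and the proofs are collected in the appendix.

## 2. Background

### 2.1. Structural Equilibrium Models

A structural equilibrium model partitions the variables into ordered chain components $\tau$ and sets $X_\tau=f_\tau(X_{\mathrm{pa}(\tau)},\epsilon_\tau)$, where errors of different components may be dependent. The law $J^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})$ of $f_\tau(x_{\mathrm{pa}(\tau)},\epsilon_\tau)$ is read as the stationary law of a Gibbs sampler. Holding a treatment set $C$ at values $a_C$ gives the other nodes of $\tau$ the law
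$$J^\tau_{\tau\setminus C}(\cdot\mid a_{\tau\cap C};x_{\mathrm{pa}(\tau)}).\tag{1}$$

Except in Corollary 2, we fix one component and the values of its parents. Thus $\mathcal G$ is an undirected graph on a finite set $V$, with neighbourhoods $\mathrm{ne}(i)$. Each variable takes finitely many values, at least two. The distribution $P$ is strictly positive and Markovian to $\mathcal G$, and the intervention $\mathrm{do}(a_C)$ produces $P(\cdot\mid a_C)$.

### 2.2. Node-level Equations

An *equation model* is a random tuple of functions $(f_i)_{i\in V}$ with an arbitrary joint law, where $f_i$ maps $x_{V\setminus i}$ to a value of $x_i$. Equivalently, all the functions share one error. A *solution* under $\mathrm{do}(a_C)$ is a configuration $x$ with $x_C=a_C$ and $x_i=f_i(x_{V\setminus i})$ for $i\notin C$.

**Definition 1** (Types of equation model). An equation model is

1. *local* if each $f_i$ depends only on $x_{\mathrm{ne}(i)}$;
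2. *simple* if each realisation has exactly one solution under each intervention;
3. a *mixture of DAGs on $\mathcal G$* if, for each realisation, there is a DAG with skeleton contained in $\mathcal G$ such that each $f_i$ depends only on the parents of $i$.

Simple models are studied by Halpern (2000) and Bongers et al. (2021). A mixture of DAGs on $\mathcal G$ is both local and simple.

**Definition 2** (Representation). A simple model *represents* $P$ if, for every $C\subseteq V$ and every $a_C$, its solution under $\mathrm{do}(a_C)$ has law $P(\cdot\mid a_C)$.

**Remark 1.** For a centred Gaussian law with precision matrix $Q$, the equations $QX=\eta$ with $\eta\sim N(0,Q)$ give a local and simple representation. This is the familiar conditional autoregression (Besag, 1974). The obstructions below therefore do not arise in the Gaussian examples of Teh et al. (2026). ◇

## 3. Weakly Interacting Equilibrium Systems

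Let $o$ be a mode of $P$. Write the log-linear expansion with baseline $o$ as
$$\log P(x)=\log P(o)+\sum_{\emptyset\ne\alpha\subseteq V}\lambda_\alpha(x_\alpha),$$
where $\lambda_\alpha(x_\alpha)=0$ whenever $x_i=o_i$ for some $i\in\alpha$. By the Hammersley–Clifford theorem, $\lambda_\alpha=0$ unless $\alpha$ is complete in $\mathcal G$. For $|\alpha|\ge2$, put $w_\alpha=\max_x|\exp\lambda_\alpha(x_\alpha)-1|$.

**Theorem 1** (Representation by a mixture of DAGs). *Suppose that*
$$\sum_{\alpha\ni i,\ |\alpha|\ge2}100^{|\alpha|}\,w_\alpha\le1\qquad\text{for every }i\in V.\tag{2}$$
*Then $P$ is represented by a mixture of DAGs on $\mathcal G$.*

There is no restriction on the number of nodes, the degrees, the sizes of the state spaces or the main effects. For example, consider
$$P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{-1,1\}^V.$$
Here $w_{ij}\le e^{4|J_{ij}|}-1$, so (2) holds for all fields $h$ once $\max_i\sum_j|J_{ij}|\le2\times10^{-5}$.

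**Corollary 2** (Equilibrium systems with confounding). *Consider a structural equilibrium model with finite state spaces in which each $J^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})$ is positive and satisfies (2). Adjoin an independent uniform variable $U_\tau$ to each error. Then there are assignments*
$$X_i=g_i(X_{\mathrm{ne}(i)},X_{\mathrm{pa}(\tau)},\epsilon_\tau,U_\tau),\qquad i\in\tau,$$
*which are acyclic for each value of $(x_{\mathrm{pa}(\tau)},\epsilon_\tau,U_\tau)$ and have solution $f_\tau(x_{\mathrm{pa}(\tau)},\epsilon_\tau)$. Replacing the assignments of any treatment set by constants gives the law (1).*

The observational variables and the dependence between errors are unchanged, and all the intervened assignments now come from the same equations.

**Example 1** (One edge). Let $X_0,X_1$ be fair signs that agree with probability $2/3$. Draw a fair sign $W$ and, independently, a type $T$ uniformly from $\{\text{copy},+1,-1\}$.

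- If $T=\text{copy}$, set $X_0=W$ and $X_1=X_0$.
- Otherwise set $X_1=T$, and let $X_0$ equal $W$ if $X_1=T$ and $X_1$ if $X_1\ne T$.

The signs agree with probability $2/3$ both observationally and when either is intervened on. The clause for $X_1\ne T$ is used only under an intervention. Clauses of this kind drive the proof of Theorem 1.

**Remark 2** (Two binary variables). By Lemma 9 below, a simple representation of two binary variables requires
$$1-P(x_1\mid x_2)-P(x_2\mid x_1)+P(x)\ge0.\tag{3}$$
Equivalently, the odds ratio with baseline $x$ is at most $1+1/P(x)$. Hence $2/3$ is optimal in Example 1. Also, two sufficiently rare events with a fixed odds ratio above $2$ have no simple representation, although their influence on each other in total variation is arbitrarily small. So (2) cannot be replaced by Dobrushin's condition on total variation influences. ◇

## 4. Thresholds for the Ising Model

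For $\beta>0$, let $P_\beta(x)\propto\exp(\beta\sum_{i-j}x_ix_j)$ on $\{-1,1\}^V$, the sum being over the edges of $\mathcal G$. If $\mathcal G$ has maximum degree $\Delta$, Theorem 1 applies when $\beta\Delta\le2\times10^{-5}$.

### 4.1. Trees

Define
$$\kappa=\min_{\theta>0}\frac{\pi\theta}{\log(5-4\cos\theta)}=2.975\ldots,$$
where the minimum is attained at $\theta_0\approx1.19$.

**Theorem 3** (Sharp threshold).

1. *If $\mathcal G$ is a tree with $\Delta\ge\kappa/\beta+3$, then no simple model represents $P_\beta$.*
2. *For each $\varepsilon>0$ there is $\beta_0>0$ with the following property. If $\beta<\beta_0$ and $\mathcal G$ is a star with $d\le(\kappa-\varepsilon)/\beta$ leaves, then $P_\beta$ is represented by a mixture of DAGs on $\mathcal G$.*

Item 1 assumes neither locality nor acyclicity. On a large star, feedback and non-local equations therefore gain nothing to first order, as long as solutions are unique. The failure occurs while every pairwise correlation is still $O(1/d)$.

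### 4.2. Regular Graphs

On regular graphs, representations fail no later than the mean-field critical point.

**Theorem 4** (Regular graphs). *For each $\varepsilon>0$ there is $\beta_0>0$ with the following property. If $\beta<\beta_0$ and $\mathcal G$ is $\Delta$-regular with $\beta\Delta\ge1+\varepsilon$, then no simple model represents $P_\beta$.*

### 4.3. Equations with Several Solutions

One may instead allow several solutions, and select a solution $X^a$ for each intervention $a$. The selection is *consistent* if additionally fixing variables at their values in $X^a$ leaves $X^a$ unchanged. This is the composition axiom of Galles and Pearl (1998). The selection *represents* $P$ if $X^a\sim P(\cdot\mid a)$ for all $a$.

Without locality, the Gumbel-max construction (Yellott, 1977) always gives such a selection. With locality, there is a second threshold.

**Theorem 5** (Local equations on a star). *There are constants $0<c_0<c_1$ such that the following holds for the star with $d\ge1$ leaves and $0<\beta\le1$. If $\beta^2d\le c_0$, then $P_\beta$ is represented by a local model with a consistent selection. If $\beta^2d\ge c_1$, it is not.*

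A large star thus has three regimes. For $\beta$ below about $\kappa/d$, it is a mixture of DAGs. From there up to order $d^{-1/2}$, it has local counterfactuals, but only through equations with several solutions. Beyond that order, it has none.

## 5. Conclusion and Future Work

Under (2), no experiment that fixes variables and records one equilibrium outcome per unit can distinguish a Gibbs sampler from a population of acyclic mechanisms. For stronger interactions, such experiments can refute every uniquely solvable model.

The constant in (2) is far from optimal, and we have found the exact asymptotic constant only for stars. We do not know whether the constant $1$ in Theorem 4 is sharp on complete graphs, or whether $1/\Delta$ is the right order on every graph.

## A. Appendix and Proofs

### A.1. Proof of Theorem 1

We expand all the conditional distributions of $P$ over disjoint clusters of nodes. We then write each cluster term as a small multiple of a difference of two acyclic models. Finally, we show that the resulting signed mixture has non-negative weights.

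For an array $u=(u_\Gamma)$ indexed by the non-empty subsets of $V$, let
$$\Xi_S(u)=\sum_{\mathcal F}\prod_{\Gamma\in\mathcal F}u_\Gamma,$$
where $\mathcal F$ ranges over families of pairwise disjoint subsets of $S$, including the empty family. For $i\in S$,
$$\Xi_S(u)=\Xi_{S\setminus i}(u)+\sum_{i\in\Gamma\subseteq S}u_\Gamma\,\Xi_{S\setminus\Gamma}(u).\tag{4}$$
The first item below is the standard criterion of Gruber and Kunz (1971).

**Lemma 6.** *Let $u\ge0$ and $\rho>1$.*

1. *If $\sum_{\Gamma\ni i}u_\Gamma\rho^{|\Gamma|}\le\rho-1$ for all $i$, then $\Xi_S(-u)\ge\Xi_{S\setminus i}(-u)/\rho>0$ whenever $i\in S$.*
2. *If $\Xi_S(u)\le\rho\,\Xi_{S\setminus i}(u)$ whenever $i\in S$, then $\sum_{\Gamma\ni i}u_\Gamma\rho^{-|\Gamma|}\le1-1/\rho$ for all $i$.*

*Proof.* For Item 1, induction on $|S|$ gives $\Xi_{S\setminus\Gamma}(-u)\le\rho^{|\Gamma|-1}\Xi_{S\setminus i}(-u)$, and we substitute this into (4). For Item 2, use (4) with $S=V$, together with $\Xi_{V\setminus\Gamma}(u)\ge\rho^{-|\Gamma|}\Xi_V(u)$. □

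**The expansion.** Let $\mu_i=P(\cdot\mid o_{V\setminus i})$. Since $o$ is a mode,
$$1-\mu_i(x_i)\ge\delta_i:=1-\mu_i(o_i)>0,\qquad 1-\mu_i(x_i)\ge\tfrac12\ \text{ if }x_i\ne o_i.\tag{5}$$
Let $\mathsf E_i$ be the operator that averages $x_i$ against $\mu_i$, and let $\mathsf E_A=\prod_{i\in A}\mathsf E_i$. From now on, $\alpha$ ranges over sets with $|\alpha|\ge2$ and $w_\alpha>0$. Put $\psi_\alpha=\exp\lambda_\alpha-1$ and
$$k_S(x,A)=\frac{\prod_{\alpha\subseteq S}(1+\psi_\alpha)}{\mathsf E_A\prod_{\alpha\subseteq S}(1+\psi_\alpha)}.$$
Here $A$ is the set of nodes not intervened on, and
$$P(x_A\mid x_{V\setminus A})=k_V(x,A)\prod_{i\in A}\mu_i(x_i).$$

A *bundle* $\gamma$ is a non-empty family of sets $\alpha$ whose intersection graph is connected. Its support is their union. Write $\psi_\gamma$ and $w_\gamma$ for the products of $\psi_\alpha$ and $w_\alpha$ over its members. Let $u_\Gamma$ be the sum of $w_\gamma$ over bundles with support $\Gamma$.

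A *heap* is a word in bundles, up to swapping consecutive letters with disjoint supports. The identity of Cartier and Foata (1969) states that, as formal power series,
$$\sum_{\text{heaps}}\ \prod_{\text{letters }\gamma}z_\gamma=\Big(\sum_{\mathcal B}\prod_{\gamma\in\mathcal B}(-z_\gamma)\Big)^{-1},\tag{6}$$
where $\mathcal B$ ranges over families of bundles with disjoint supports. If we use the bundles inside $S$ and set $z_\gamma=-\mathsf E_A\psi_\gamma$, the sum in brackets is the denominator of $k_S$.

A *diagram* $D$ consists of a family $\mathcal A$ of sets $\alpha$ and a heap. Its *factors* are the members of $\mathcal A$ and of the letters, counted with repetition. Its support and connectedness are defined through its factors. Put
$$v_D(x,A)=\prod_{\alpha\in\mathcal A}\psi_\alpha\prod_{\text{letters }\gamma}(-\mathsf E_A\psi_\gamma),\qquad w_D=\prod_{\text{factors }\alpha}w_\alpha,$$
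so that $|v_D|\le w_D$. Let $W_\Gamma$ and $\omega_\Gamma$ be the sums of $v_D$ and $w_D$ over connected diagrams with support $\Gamma$. Put $c_\Gamma=7^{|\Gamma|}\omega_\Gamma$.

**Lemma 7.** *Under (2), these sums converge absolutely, $k_V=\Xi_V(W)$, and $\Xi_S(-c)>0$ for every $S$.*

*Proof.* Define $\hat u$ as $u$ was defined, but from the weights $100^{|\alpha|}w_\alpha$. Then
$$\Xi_S(\hat u)=\prod_{\alpha\subseteq S}(1+100^{|\alpha|}w_\alpha),$$
so Item 2 of Lemma 6 applies with $\rho=e$. We have $\hat u_\Gamma\ge100^{|\Gamma|}u_\Gamma$ and $100/e>22\cdot\frac53$. Thus $u'_\Gamma=22^{|\Gamma|}u_\Gamma$ satisfies
$$\sum_{\Gamma\ni i}u'_\Gamma(5/3)^{|\Gamma|}\le1-1/e<2/3.\tag{7}$$
By Item 1, $\Xi_S(-su')>0$ for $0\le s\le1$. A power series with non-negative coefficients is singular at its radius of convergence, so (6) converges at $z_\gamma=22^{|\operatorname{supp}\gamma|}w_\gamma$.

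This gives absolute convergence, and shows that $k_S$ is the sum of $v_D$ over diagrams inside $S$. Each diagram splits uniquely into connected diagrams with disjoint supports. Hence $k_S=\Xi_S(W)$.

Now split $\mathcal A$ into bundles with disjoint supports. Give these bundles, and all letters, the weight $22^{|\operatorname{supp}\gamma|}w_\gamma$. The resulting sums $\omega'_\Gamma$ over connected diagrams satisfy
$$\omega'_\Gamma\ge22^{|\Gamma|}\omega_\Gamma,\qquad \Xi_S(\omega')=\Xi_S(u')/\Xi_S(-u').$$
Supports have at least two nodes, so (4) and (7) give $\Xi_S(u')\le\frac{31}{25}\Xi_{S\setminus i}(u')$. Together with Item 1, this gives $\Xi_S(\omega')\le\frac{31}{15}\Xi_{S\setminus i}(\omega')$. By Item 2,
$$\sum_{\Gamma\ni i}c_\Gamma(47/31)^{|\Gamma|}\le\sum_{\Gamma\ni i}\omega_\Gamma(330/31)^{|\Gamma|}\le16/31.$$
Item 1 with $\rho=47/31$ completes the proof. □

**Realising one term.** The *density* of a mixture of DAGs on the induced graph $\mathcal G[\Gamma]$ is
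$$M(x,A)=\frac{\Pr\{\text{the solution under }\mathrm{do}(x_{\Gamma\setminus A})\text{ is }x_\Gamma\}}{\prod_{i\in A\cap\Gamma}\mu_i(x_i)}.$$
These densities form a polytope $\mathcal R_\Gamma$, which contains the constant $1$. A product of densities on disjoint sets belongs to $\mathcal R_V$. We must show that $k_V\in\mathcal R_V$.

Define $\|F\|_\Gamma=\inf\{b>0:1\pm F/b\in\mathcal R_\Gamma\}$. This is the gauge of a compact, convex, symmetric set. It therefore obeys the triangle inequality, also for averages and convergent sums.

**Lemma 8.** *Let $\emptyset\ne B\subseteq\Gamma$, and let $R$ consist of one node from each component of $\mathcal G[B]$. Let $\alpha_1,\ldots,\alpha_n$ be complete sets, each meeting $B$, with union $\Gamma$. If $|\phi_k(x_{\alpha_k})|\le1$ for each $k$, then*
$$F(x,A)=\mathbf 1\{A\cap\Gamma=B\}\prod_{j\in\Gamma\setminus R}(1-\mu_j(x_j))\ \Big[\prod_{r\in R}(I-\mathsf E_r)\Big]\prod_k\phi_k$$
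*satisfies $\|F\|_\Gamma\le2^{|B|}$.*

*Proof.* Order the nodes with $\Gamma\setminus B$ first, followed by $B$ in order of decreasing distance from $R$ in $\mathcal G[B]$. Each $j\in\Gamma\setminus R$ has a later neighbour $\nu(j)\in B$. Each $r\in R$ comes after all its neighbours in $\Gamma$.

The last node of each $\alpha_k$ lies in $B$. Let $\Phi_j$ be the product of those $\phi_k$ for which this node is $j$. For $r\in R$, the variable $x_r$ occurs only in $\Phi_r$.

We introduce independent latent variables, and a message $m_j$ for each $j\in\Gamma\setminus R$.

- For $j\in\Gamma\setminus B$, draw $Y_j\sim\mu_j$ and put $m_j=\mathbf 1\{x_j\ne Y_j\}$.
- For $j\in B\setminus R$, draw an independent fair sign $\sigma_j(y)$ for each value $y$ of $x_j$, and put $m_j=\sigma_j(x_j)$. For $r\in R$, put $\sigma_r=1$.
- Draw $s\in\{-1,1\}^B$ with probabilities $2^{-|B|}(1\pm\prod_js_j)$, for a fixed choice of $\pm$.

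For $j\in B$, let
$$g_j=\tfrac12\big[(I-\mathsf E_j)(\sigma_j\Phi_j)\big]\prod_{l:\,\nu(l)=j}m_l.$$
Then $|g_j|\le1$ and $\mathsf E_jg_j=0$, and $g_j$ depends only on $x_j$ and earlier neighbours of $j$. Let each $j\in\Gamma\setminus B$ take the value $Y_j$. Let each $j\in B$ be drawn from $\mu_j(x_j)(1+s_jg_j)$, using fresh noise.

This is a mixture of DAGs on $\mathcal G[\Gamma]$. Averaged over $s$, its density given $Y$ and $\sigma$ is
$$\prod_{j\in(A\cap\Gamma)\setminus B}\frac{\mathbf 1\{x_j=Y_j\}}{\mu_j(x_j)}\ \Big(1\pm\mathbf 1\{B\subseteq A\}\prod_{j\in B}g_j\Big).$$
The first term averages to $1$. In the second, each message occurs exactly once. For $j\in\Gamma\setminus B$, averaging over $Y_j$ gives $0$ if $j\in A$, and $1-\mu_j(x_j)$ otherwise. For $j\in B\setminus R$, averaging $\sigma_j(x_j)(I-\mathsf E_j)(\sigma_j\Phi_j)$ over $\sigma_j$ gives $(1-\mu_j(x_j))\Phi_j$. The density is therefore $1\pm2^{-|B|}F$. □

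*Proof of Theorem 1.* We first show that $\|W_\Gamma\|_\Gamma\le c_\Gamma$. The function $W_\Gamma$ depends on $A$ only through $B=A\cap\Gamma$. Let $B_1,\ldots,B_m$ be the components of $\mathcal G[B]$. We claim that
$$W_\Gamma(\cdot,B)=\sum_D\Big[\prod_{l=1}^m(I-\mathsf E_{B_l})\Big]v_D(\cdot,B),\tag{8}$$
where $D$ ranges over the connected diagrams with support $\Gamma$ all of whose factors meet $B$. For $B=\emptyset$, the sum is empty.

To see this, replace each $\psi_\alpha$ by $z_\alpha\psi_\alpha$, with formal variables $z_\alpha$. The coefficient of $\prod z_\alpha^{n_\alpha}$ in $k_\Gamma(\cdot,B)$ is the sum of $v_D$ over diagrams with factor multiplicities $(n_\alpha)$. Sets that miss $B$ cancel from $k_\Gamma(\cdot,B)$, so coefficients involving them vanish.

A complete set meets at most one $B_l$. Thus $k_\Gamma(\cdot,B)=\prod_lk^{(l)}$, where $k^{(l)}$ is the corresponding ratio for the sets meeting $B_l$. Each $k^{(l)}$ has its own formal variables and does not depend on $x_{B\setminus B_l}$. Since $\mathsf E_{B_l}k^{(l)}=1$, the operator $\mathsf E_{B_l}$ annihilates the coefficient of every non-constant monomial of $k^{(l)}$. A monomial whose sets cover $\Gamma$ involves variables from every $k^{(l)}$, so its coefficient is fixed by each $I-\mathsf E_{B_l}$. Summing over monomials with connected support $\Gamma$ gives (8).

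Fix $B$ and a diagram $D$ in (8). Order each $B_l$, and telescope:
$$I-\mathsf E_{B_l}=\sum_{r\in B_l}(I-\mathsf E_r)\,\mathsf E_{\{j\in B_l:\,j<r\}}.$$
This gives $\prod_l|B_l|$ terms of the form $[\prod_{r\in R}(I-\mathsf E_r)]\,\mathsf E_Qv_D$, with $R$ as in Lemma 8 and $Q\subseteq B\setminus R$.

Write out every average in $\mathsf E_Qv_D$ using independent random variables. Up to sign, $\mathsf E_Qv_D$ is the expectation of a product of functions $\psi_\alpha$, one for each factor. In each of them, the $j$th argument is either $x_j$ or a random variable with law $\mu_j$.

Let $N$ be the set of $j\in\Gamma$ for which $x_j$ does not occur. If $N$ meets $R$, the term is zero. Otherwise, for each $j\in N$, choose one random variable that occurs in coordinate $j$. The product vanishes unless each chosen variable differs from $o_j$, an event of probability $\prod_{j\in N}\delta_j$. It also vanishes unless $x_j\ne o_j$ for all $j\in\Gamma\setminus N$. For $j\in\Gamma\setminus R$, put
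$$\chi_j(x_j)=\frac{\delta_j}{1-\mu_j(x_j)}\quad(j\in N),\qquad\chi_j(x_j)=\frac{\mathbf 1\{x_j\ne o_j\}}{2(1-\mu_j(x_j))}\quad(j\notin N).$$
By (5), these lie in $[0,1]$. Writing $\mathbb E'$ for expectation conditional on the event above,
$$\mathsf E_Qv_D=\pm\,2^{|\Gamma\setminus(N\cup R)|}\,w_D\prod_{j\in\Gamma\setminus R}(1-\mu_j(x_j))\ \mathbb E'\Big[\prod_{j\in\Gamma\setminus R}\chi_j\prod_{\text{factors}}\frac{\psi_\alpha}{w_\alpha}\Big].$$
Absorb each $\chi_j$ into a factor containing $j$, and apply Lemma 8 inside the expectation. After multiplication by $\mathbf 1\{A\cap\Gamma=B\}$, the term has norm at most $2^{|\Gamma|-m+|B|}w_D$. Since $n/2\le(5/4)^n$ for all $n\ge1$, summing over $R$, $D$ and $B$ gives
$$\|W_\Gamma\|_\Gamma\le\omega_\Gamma\,2^{|\Gamma|}\sum_{B\subseteq\Gamma}(5/2)^{|B|}=c_\Gamma.$$

Hence $W_\Gamma=c_\Gamma(M_\Gamma-1)$ for some $M_\Gamma\in\mathcal R_\Gamma$. Expanding $k_V=\Xi_V(W)$ gives
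$$k_V=\sum_{\mathcal F}p(\mathcal F)\prod_{\Gamma\in\mathcal F}M_\Gamma,\qquad p(\mathcal F)=\Xi_{V\setminus\bigcup\mathcal F}(-c)\prod_{\Gamma\in\mathcal F}c_\Gamma.$$
The weights $p(\mathcal F)$ are non-negative by Lemma 7. They sum to one, as is seen by replacing each $M_\Gamma$ by $1$ in the expansion. (They form the measure that Shearer (1985) introduced for the Lovász local lemma; see Scott and Sokal (2005).) Thus $k_V\in\mathcal R_V$. □

*Proof of Corollary 2.* For each $x_{\mathrm{pa}(\tau)}$, take the random equations given by Theorem 1. Use $U_\tau$ to draw them conditionally on their unintervened solution being $f_\tau(x_{\mathrm{pa}(\tau)},\epsilon_\tau)$. This value has law $J^\tau(\cdot\mid x_{\mathrm{pa}(\tau)})$, so the unconditional law of the equations is unchanged. □

### A.2. Proof of Theorem 3

The next lemma is the argument behind the inclusion–exclusion inequalities of Tian et al. (2006) and Kang and Tian (2006), stated for simple models.

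**Lemma 9.** *Suppose a simple model represents $P$. For each $S\subseteq V$ and each $x_S$, there are events $(\mathcal E_i)_{i\in S}$ such that*
$$\Pr\Big(\bigcap_{i\in A}\mathcal E_i\Big)=P(x_A\mid x_{S\setminus A})\qquad\text{for all }A\subseteq S.$$

*Proof.* Let $z$ be the solution under $\mathrm{do}(x_S)$, and let $\mathcal E_i=\{f_i(z_{V\setminus i})=x_i\}$. The intersection occurs exactly when $z$ is a solution under $\mathrm{do}(x_{S\setminus A})$. By uniqueness under both interventions, this happens exactly when the solution under $\mathrm{do}(x_{S\setminus A})$ equals $x_A$ on $A$. □

The left side of (3) is the probability that neither of two such events occurs.

Put $t=\tanh\beta$ and $q=(1-t)/2$. Consider the star with centre $0$. Given the values $a_C$ of some leaves, $X_0$ has mean $\tanh(\beta\sum_{j\in C}a_j)$. Given $X_0$, each other leaf independently disagrees with it with probability $q$.

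Let $T_h$ be the shift $T_hg(u)=g(u+h)$. The Fourier transform of $\operatorname{sech}$ gives
$$1+\tanh u=\frac12\int_{\mathbb R}\frac{e^{(1+\mathrm i\xi)u}}{\cosh(\pi\xi/2)}\,d\xi.\tag{9}$$

*Proof of Item 1.* Suppose a simple representation exists. The marginal of $P_\beta$ on a subtree is the Ising model on that subtree. Applying (3) to an edge gives $t\le1/3$, so $\beta\le1$.

Let $l=\lfloor\Delta/2\rfloor$, and let $S$ consist of a node $0$ and $2l$ of its neighbours. Apply Lemma 9 with $x_0=1$, with $l$ leaves equal to $1$ and $l$ leaves equal to $-1$. The events $\mathcal E_j$ at the leaves are independent. Each fails with probability $q_j=e^{-\beta x_j}/(2\cosh\beta)$.

For a set $F$ of leaves, let $m(F)\in[-1,1]$ be the mean of $2\cdot\mathbf 1_{\mathcal E_0}-1$, given that the failing leaves are exactly $F$. For each set $C$ of leaves, condition on no leaf outside $C$ failing. Lemma 9 gives
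$$\sum_{F\subseteq C}m(F)\prod_{j\in F}q_j\prod_{j\in C\setminus F}(1-q_j)=\tanh\Big(\beta\sum_{j\in C}x_j\Big).$$
This triangular system has the unique solution
$$m(F)=\Big[\prod_{j\in F}\Big(I+\frac{T_{\beta x_j}-I}{q_j}\Big)\tanh\Big](0).$$
The operators of one positive and one negative leaf together multiply $e^{(1+\mathrm i\xi)u}$ by
$$\big|2\cosh(\beta)\,e^{\mathrm i\beta\xi}-1\big|^2\ge5-4\cos\beta\xi.$$
Take $F$ to be all $2l$ leaves. By (9),
$$2\ge1+m(F)\ge\int_0^\infty\frac{(5-4\cos\beta\xi)^l}{\cosh(\pi\xi/2)}\,d\xi.$$

Let $D_0=5-4\cos\theta_0=e^{\pi\theta_0/\kappa}\approx3.5$. For $\theta_0\le\beta\xi\le2\pi-\theta_0$, the integrand is at least $D_0^le^{-\pi\xi/2}$. Since $l\ge\kappa/(2\beta)+1$, the integral is at least
$$\frac2\pi D_0\big(1-e^{-\pi(\pi-\theta_0)/\beta}\big)>2.2,$$
which is a contradiction. □

*Proof of Item 2.* As in the random-cluster representation, give the leaves independent types. A leaf has type "copy" with probability $t$, and each of the types $+1$ and $-1$ with probability $q$. A copy leaf has the equation $X_j=X_0$. Any other leaf is set equal to its type.

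The centre counts the number $k$ of leaves of type $-1$ with value $+1$, and the number $l$ of leaves of type $+1$ with value $-1$. Using fresh noise, it then takes a sign with mean
$$m_{k,l}=[L_+^kL_-^l\tanh](0),\qquad L_\pm=I+(T_{\pm\beta}-I)/q.$$
Suppose $|m_{k,l}|\le1$ for all $k+l\le d$. This is then a mixture of DAGs on the star, since the centre does not read the copy leaves.

Intervene on a set $C$ of leaves. Leaves outside $C$ are never counted, so $X_0$ is independent of their types. Each leaf in $C$ is counted independently with probability $q$. Since $(1-q)I+qL_\pm=T_{\pm\beta}$, the centre has mean $\tanh(\beta\sum_{j\in C}a_j)$. The other leaves independently disagree with the centre with probability $q$, and this also holds when the centre is intervened on. The model therefore represents $P_\beta$.

It remains to bound $m_{k,l}$. Suppose $|m_{k,l}|>1$ along a sequence with $\beta\to0$ and $\beta(k+l)\le\kappa-\varepsilon$. Pass to a subsequence on which $\beta(k-l)\to v$. By (9),
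$$1+m_{k,l}=\frac12\int_{\mathbb R}\frac{\Lambda_+^k\Lambda_-^l}{\cosh(\pi\xi/2)}\,d\xi,\qquad\Lambda_\pm=1+\frac{e^{\pm\beta(1+\mathrm i\xi)}-1}{q}.$$
Uniformly in $\xi$, we have $\Lambda_\pm=2e^{\pm\mathrm i\beta\xi}-1+O(\beta)$. By the definition of $\kappa$,
$$|\Lambda_\pm|\le e^{O(\beta)}(5-4\cos\beta\xi)^{1/2}\le\exp\{O(\beta)+\pi\beta|\xi|/(2\kappa)\}.$$
The integrand is thus dominated by a constant multiple of $e^{-\pi\varepsilon|\xi|/(2\kappa)}$. Pointwise, $\Lambda_+^k\Lambda_-^l\to e^{2v(1+\mathrm i\xi)}$. Hence $m_{k,l}\to\tanh2v\in(-1,1)$, a contradiction. □

### A.3. Proof of Theorem 4

Suppose simple representations exist along a sequence with $\beta\to0$ and $\beta\Delta\ge1+\varepsilon$. Fix a small $\eta>0$. For a configuration $x$, take the events of Lemma 9 with $S=V$. Put
$$h_i=\beta\sum_{j\in\mathrm{ne}(i)}x_j,\qquad r_i=e^{-2x_ih_i}.$$
Events at distinct non-adjacent nodes are uncorrelated. For adjacent nodes,
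$$\operatorname{Cov}(\mathbf 1_{\mathcal E_i},\mathbf 1_{\mathcal E_j})=\frac{r_ir_j\,(1-e^{4\beta x_ix_j})}{(1+r_i)(1+r_j)(1+r_i+r_j+r_ir_je^{4\beta x_ix_j})}.$$
If $|h_i|,|h_j|,\beta\le\eta$, then $x_ix_j$ times this covariance is at most $-(1-K\eta)\beta/4$, for an absolute constant $K$.

Let $H=\{i:|h_i|\le\eta\}$. The variance of $\sum_{i\in H}x_i\mathbf 1_{\mathcal E_i}$ is non-negative, and each indicator has variance at most $1/4$. Thus
$$|H|\ge(1-K\eta)\,\beta\,\#\{(i,j)\in H^2:i\text{ and }j\text{ are adjacent}\}.\tag{10}$$

Now let $x$ be uniformly random. Put $\rho=\Pr(|h_i|\le\eta)$ and $\rho'=\Pr(|h_i|\le\eta-2\beta)$. For adjacent $i,j$, condition on the spins of their common neighbours. By regularity, $h_i-\beta x_j$ and $h_j-\beta x_i$ are then independent and identically distributed. Jensen's inequality gives
$$\Pr(i,j\in H)\ge\Pr(|h_i-\beta x_j|\le\eta-\beta)^2\ge\rho'^2.$$
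The law of $h_i$ is symmetric and unimodal on a lattice of spacing $2\beta$, so $\rho'/\rho\to1$. Averaging (10) yields
$$(1-K\eta)\limsup\beta\Delta\rho\le1.$$

Pass to a subsequence on which $\beta^2\Delta$ either tends to zero or is bounded away from zero. In the first case $\rho\to1$, which gives a contradiction for small $\eta$. In the second case, Chebyshev's inequality and unimodality give $\rho\ge c\min\{1,\eta/(\beta\sqrt\Delta)\}$ for an absolute $c>0$. Then $\beta\Delta\rho\to\infty$, again a contradiction. □

### A.4. Proof of Theorem 5

Encode an intervention on the leaves as $a\in\{-1,0,1\}^d$, where $a_j=0$ means that leaf $j$ is left alone. Put $S=\sum_ja_j$, and let $Y(a)$ be the selected value of the centre. In a representation, $Y(a)$ has mean $\tanh\beta S$.

**Existence.** Let $U_1,\ldots,U_d$ be independent signs with mean $t$, and let $\zeta$ be independent and uniform on $(-1,1)$. Put
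$$Z(a)=H(a)+2\beta\sum_ja_jU_j,$$
where $H(a)$ is the unique number for which $\mathbb E\tanh Z(a)=\tanh\beta S$. Let $Y(a)=1$ if $\tanh Z(a)>\zeta$, and $Y(a)=-1$ otherwise.

Take the local equations $X_j=U_jX_0$ and $X_0=Y(X_1,\ldots,X_d)$. Under $a$, select $X_0=Y(a)$. If the centre is intervened on, the solution is unique. All these configurations have the required laws, since $Y(a)$ is independent of the $U_j$ with $a_j=0$.

Let $a'$ be obtained from $a$ by changing one coordinate $a_j=0$ to $\pm1$. We claim that, for small enough $c_0$,
$$|H(a')-H(a)|\le2\beta.\tag{11}$$
Given (11), fixing leaf $j$ at its current value $U_jY(a)$ moves $Z$ weakly in the direction of $Y(a)$, so $Y$ is unchanged. Repeating this shows that the selected configurations are solutions and that the selection is consistent.

Write $Z=Z(a)$. The variable $2\beta(1+a'_jU_j)$ is independent of $Z$ and lies in $\{0,4\beta\}$. It equals $4\beta$ with probability at least $q$. Hence $H(a')\le H(a)+2\beta$ follows from
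$$q\,\mathbb E[\tanh(Z+4\beta)-\tanh Z]\ge\tanh(\beta S+\beta)-\tanh\beta S.\tag{12}$$
The logarithms of $\operatorname{sech}^2$ and $1\pm\tanh$ are $2$-Lipschitz, and
$$\operatorname{sech}^2\beta S=\mathbb E(1+\tanh Z)\,\mathbb E(1-\tanh Z).$$
With $z=\mathbb EZ$, the ratio of the left side of (12) to the right side is therefore at least
$$4q\,e^{-10\beta}\,\frac{\mathbb Ee^{-2|Z-z|}}{(\mathbb Ee^{2|Z-z|})^2}.$$
The variable $Z-z$ is sub-Gaussian with variance proxy $4\beta^2d$, so this bound tends to $2$ uniformly as $c_0\to0$. This proves (12). The other half of (11) is symmetric.

**Non-existence.** Take a local model with a consistent selection that represents $P_\beta$. Let $\mathbb E_a$ denote the uniform average over $a\in\{-1,0,1\}^d$, and define the random variables
$$b_j=\mathbb E_a[Y\mid a_j=1]-\mathbb E_a[Y\mid a_j=0].$$
By symmetry of $\tanh\beta S$, each has mean
$$\delta=\frac{3}{2d}\,\mathbb E_a[S\tanh\beta S]>0.$$

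Intervening on the centre shows that $f_j(-1)=1$ with probability $q$. On this event, if $a_j=0$ and $Y(a)=-1$, then leaf $j$ takes the value $1$. By consistency, fixing it at $1$ leaves $Y=-1$. Thus $b_j\le0$ with probability at least $q$, and $\mathbb E(b_j-\delta)^2\ge q\delta^2$.

The functions $3(\mathbf 1\{a_j=1\}-\mathbf 1\{a_j=0\})$ are orthogonal, with squared norm $6$. Their inner products with $Y-\tanh\beta S$ are $b_j-\delta$. Applying Bessel's inequality and taking expectations gives
$$q\,d\,\delta^2\le6\,\mathbb E_a\operatorname{sech}^2\beta S.$$
If $\beta^2d\to\infty$ with $\beta\le1$, the central limit theorem shows that $d\delta^2\to3/\pi$ and that the right side tends to zero. Since $q\ge(1-\tanh1)/2$, the inequality fails once $\beta^2d$ exceeds an absolute constant. □
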